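# Spurious spikes of sample covariance matrices under missing observations

Claude

*Autonomous unpublished manuscript*

**Abstract.** When entries are missing at random and the population covariance matrix has bounded norm, the sample eigenvalues are governed to first order by the covariance matrix of the incomplete population. We show that this principle fails for strong spikes, and we find the exact threshold. In a model with finitely many Gaussian factors, correlated noise and variable-dependent missing probabilities, each observation carries a random spike of its own. Polynomially many of these leave the bulk once the factor strength passes an explicit threshold, which is of order $n/\log n$ for fixed missing rates. We determine their locations and number, prove a Poisson limit for the largest ones, and show that each leading spurious eigenvector is aligned with the missing pattern of a single observation. For pervasive factors, a missing rate of order $1/\log n$ already produces the effect. As an application, we prove that one correction step removes it.

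## 1. Introduction

Principal component analysis treats an eigenvalue that separates from the bulk of the sample spectrum as evidence of structure in the population. In finance, genomics and survey research the data are often incomplete, and the simplest remedy is to replace each missing entry of the centered data by zero. It is therefore important to know whether the outlying eigenvalues keep their meaning after this replacement.

For complete data, the spiked model of Johnstone [12] gives a precise answer. A population spike produces a sample outlier exactly when it passes a threshold [4], and the outlier is located at the image of the spike under an explicit map $\psi$ [3]. Cai, Han and Pan [5] allowed the spikes to diverge and showed that the largest non-spiked eigenvalue remains at the edge of the bulk.

For incomplete data, bounded spikes with delocalized eigenvectors were studied in [9, 16]. Li, Pan, Yin and Zhou [14] proved that, for bounded $\|\Sigma\|$, the limiting spectrum is determined by the covariance matrix $\widetilde\Sigma$ of the zero-filled population, and that no eigenvalues fall outside the predicted support. Cheng, Li, Yin and Zhang [7] showed, for a bounded block-diagonal $\Sigma$, that the outliers are the images under $\psi$ of the distant spikes of $\widetilde\Sigma$. They also remarked that missingness can turn a spike into a non-spike.

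We ask the opposite question: *can missingness create outliers that correspond to no spike of either $\Sigma$ or $\widetilde\Sigma$?*

It can. Consider Gaussian data with $\Sigma=I_p+\alpha uu^T$, where $u$ is a delocalized unit vector. Let each entry be observed with probability $\theta$, and let $p/n\to c$. The critical strength is
$$\alpha_c=\frac{\sqrt{np}}{2(1-\theta)\log n}.\tag{1.1}$$
If $\alpha/\alpha_c\to\gamma$, then all eigenvalues of $\widetilde\Sigma$ except the first tend to $\theta$. Nevertheless, the second sample eigenvalue satisfies
$$\lambda_2\xrightarrow{p}\begin{cases}\theta(1+\sqrt c)^2,&\gamma\le1,\\ \theta(1+\gamma\sqrt c)(1+\sqrt c/\gamma),&\gamma>1.\end{cases}\tag{1.2}$$
For $\gamma>1$ it is accompanied by polynomially many further outliers. We establish this transition for several factors, correlated noise and unequal missing probabilities, and we describe the number, fluctuations and eigenvectors of the outliers.

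Several earlier ideas are relevant. It is well known that masking a low-rank signal produces heteroskedastic noise, whose norm can be bounded up to constants and logarithms; see, for example, [21]. The closest results on extreme eigenvalues are those of Ding, Xie, Yu and Zhou [8] and Xie [20]. They obtain extreme-value limits for separable models with unbounded column multipliers, in which the top eigenvalues diverge. Our noise is in general not separable, and the transition takes place at a finite point of the spectrum. The local laws for non-separable models in [10, 15] require concentration of quadratic forms near the scale $\sqrt n$, whereas at our threshold these forms fluctuate on the scale $n/\log n$. The phenomenon resembles the creation of outliers by high-degree vertices in critical Erdős–Rényi graphs [1], which suggested treating the exceptional observations separately. We combine that idea with the Schur complement reduction of [3, 7] and the leave-one-out method of [2].

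Section 2 states the model and the main theorems, and Section 3 shows how to remove the spurious spikes. The proofs are in Section 4, and the lemmas they use are in Section 5.

We write $\|A\|$ and $\|A\|_1$ for the spectral and trace norms, $\sigma_k(A)$ for the $k$-th largest singular value, and $\circ$ for the Hadamard product. The matrix $A_J$ consists of the columns of $A$ indexed by $J$. ESD stands for empirical spectral distribution, and "w.h.p." means with probability tending to one. A quantity is *negligible* if it is $O((\log n)^{-q})$ for every $q$.

## 2. Model assumptions and main results

For $j=1,\dots,n$, let
$$x_j=Lf_j+e_j,\qquad e_j=\Sigma_0^{1/2}z_j,\qquad y_j=b_j\circ x_j .$$
Here $L$ is a non-random $p\times N$ matrix with rows $\ell_i^T$, and $b_{ij}\sim{\rm Ber}(\theta_i)$. Thus $\Sigma=LL^T+\Sigma_0$. The parameters $L,\Sigma_0,\theta_i$ may depend on $n$.

Let $Y,F,E,B$ have columns $y_j,f_j,e_j,b_j$. The eigenvalues of $S_n=n^{-1}YY^T$ are $\lambda_1\ge\lambda_2\ge\cdots$. The corresponding unit left and right singular vectors of $Y$ are $\beta_k$ and $\phi_k$.

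Put $P={\rm diag}(\theta_i)$, $\Theta=\mathbb EB$, $\nu_i=\theta_i(1-\theta_i)$ and $\rho_i=\nu_i\|\ell_i\|^2$. Then
$$Y=PLF+W,\qquad W=\Xi+B\circ E,\qquad \Xi=(B-\Theta)\circ(LF).\tag{2.1}$$
The columns of $W$ and $\Xi$ are $w_j$ and $\xi_j$. The vector $\xi_j$ is the centered missing pattern of observation $j$, weighted by its signal. The covariance matrix of $y_j$ is
$$\widetilde\Sigma=PLL^TP+T,\qquad T=\widetilde\Sigma_0+{\rm diag}(\rho_i),\qquad \widetilde\Sigma_0=P\Sigma_0P+(P-P^2)\circ\Sigma_0 .$$
The non-spiked eigenvalues will be measured on the scale
$$\omega_n=1+\frac{\log n}{n}\sum_{i=1}^p\rho_i ,$$
which is bounded in the critical regime.

- **Assumption a:** $N$ is fixed and $c_n=p/n\to c\in(0,\infty)$.
- **Assumption b:** $f_j\sim N(0,I_N)$, and the $z_{ij}$ have a fixed sub-Gaussian law with mean zero and variance one. All $f_j$, $z_{ij}$ and $b_{ij}$ are independent.
- **Assumption c:** $\|\Sigma_0\|$ and $\max_i\|\ell_i\|$ are bounded. The ESD of $\widetilde\Sigma_0$ converges to $H$, and $\|\widetilde\Sigma_0\|\to h:=\max{\rm supp}\,H>0$.
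- **Assumption d:** $\max_i\rho_i=o(\omega_n)$.

The spikes may be as large as order $p$. Assumption d holds if $\max_i\rho_i\to0$. It also holds if the largest $\rho_i$ is $o(\log n)$ times their average.

For $a>\|T\|$ define the finite-sample version of the map in [3, 7],
$$\psi_n(a)=a\Big[1+\frac1n{\rm tr}\,T(aI-T)^{-1}\Big].$$
This function is strictly convex. Let $a_*$ be its minimizer and $\lambda_+=\psi_n(a_*)$. Then $\lambda_+$ is the upper edge of the bulk predicted by $\widetilde\Sigma$. We write $\psi_n^{-1}$ for the inverse of $\psi_n$ on $[a_*,\infty)$.

The new object is the $N\times N$ matrix function
$$K(a)=\frac1n\sum_{i=1}^p\nu_i\,[(aI-T)^{-1}]_{ii}\,\ell_i\ell_i^T .$$
Set $g_j(a)=f_j^TK(a)f_j-{\rm tr}K(a)$ and $\kappa_n(a)=2\log n\,\|K(a)\|$. With the convention $\sup\emptyset=a_*$, define
$$a_j=\sup\{a\ge a_*:g_j(a)>1\},\qquad \bar a=\sup\{a\ge a_*:\kappa_n(a)>1\}.$$
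We call $a_j$ the *spurious spike* of observation $j$. The $a_j$ are i.i.d., and we order them as $a_{(1)}\ge a_{(2)}\ge\cdots$. Our first theorem says that the sample behaves as if they were population spikes.

**Theorem 2.1.** Under Assumptions a–d, for any $1\le k_n=o(n)$,
$$\max_{k\le k_n}|\lambda_{N+k}-\psi_n(a_{(k)})|=o_p(\omega_n).$$
Moreover, $\lambda_{N+k}=\psi_n(\bar a)+o_p(\omega_n)$ for every fixed $k\ge1$.

Since $\bar a>a_*$ exactly when $\kappa_n(a_*)>1$, the threshold is
$$2\log n\,\|K(a_*)\|=1 .$$

Next we count the outliers. Let $\Lambda_n(a)=n\,\mathbb P(g_1(a)>1)$, a tail probability of an explicit Gaussian quadratic form multiplied by $n$.

**Theorem 2.2.** Under Assumptions a–d, let $a=a(n)>a_*$ be non-random with $\liminf(\psi_n(a)-\lambda_+)/\omega_n>0$. If $\Lambda_n(a)\to\infty$, then
$$\frac{\#\{k:\lambda_k>\psi_n(a)\}}{\Lambda_n(a)}\xrightarrow{p}1 .$$
If $\kappa_n(a)\to\kappa>1$, then $\Lambda_n(a)=n^{1-1/\kappa+o(1)}$.

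For the finer results we assume that the model is supercritical and that the true spikes lie above the spurious ones.

- **Assumption e:** $\liminf(\psi_n(\bar a)-\lambda_+)/\omega_n>0$ and $\lambda_{\min}(L^TP^2L)/\omega_n\to\infty$.

**Theorem 2.3.** Under Assumptions a–e, for every fixed $k\geq1$,
$$\lambda_{N+k}=\psi_n(a_{(k)})+o_p(\omega_n/\log n).$$
For every fixed $m$,
$$\big(\Lambda_n(\psi_n^{-1}(\lambda_{N+k}))\big)_{k\le m}\xrightarrow{d}(\Gamma_k)_{k\le m},$$
where $\Gamma_1<\Gamma_2<\cdots$ are the points of a unit-rate Poisson process on $(0,\infty)$.

If $N=1$, let $t_n=2\log n-\log\log n-\log\pi$, and let $a^\circ$ solve $K(a^\circ)=1/(t_n-1)$. Then
$$\frac{|K'(a^\circ)|}{2K(a^\circ)^2\,\psi_n'(a^\circ)}\big(\lambda_2-\psi_n(a^\circ)\big)\xrightarrow{d}\mathcal G,\qquad \mathbb P(\mathcal G\le x)=e^{-e^{-x}} .\tag{2.2}$$

The last theorem of this section identifies what the spurious components estimate. Put $M=n^{-1}\sum_i\nu_i\ell_i\ell_i^T$.

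**Theorem 2.4.** Under Assumptions a–e, fix $k\ge1$, let $j$ be the observation with $a_j=a_{(k)}$, and write $a=a_j$. Then
$$\phi_{N+k}(j)^2=\frac{\psi_n'(a)}{a\,|g_j'(a)|}+o_p(1),$$
$$\Big\langle\beta_{N+k},\frac{\xi_j}{\|\xi_j\|}\Big\rangle^2=\frac{a\,\psi_n'(a)}{\psi_n(a)}\cdot\frac1{|g_j'(a)|\,f_j^TMf_j}+o_p(1).$$
W.h.p. both leading terms exceed a positive constant. In contrast, $\langle\beta_{N+k},u\rangle\xrightarrow{p}0$ for every non-random sequence of unit vectors $u$.

**Remark 2.5.** If $T$ is a multiple of the identity, then $|g_j'(a)|f_j^TMf_j\to1$. The squared overlap becomes $a\psi_n'(a)/\psi_n(a)$, which is another form of the limit obtained in [7] for a true spike of size $a$. So the eigenvector estimates one observation's missing pattern exactly as well as it would estimate a true spiked eigenvector.

**Example 1.** Let $\Sigma_0=I$, $L=\sqrt\alpha\,u$ with $\|u\|=1$, and $\theta_i=\theta$. Suppose that $\|u\|_\infty^2=o(\log n/n)$, $\alpha\|u\|_\infty^2=O(1)$ and $\alpha/\alpha_c\to\gamma<\infty$. Then $\omega_n$ is bounded and
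$$\|T-\theta I\|\to0,\qquad a_*\to\theta(1+\sqrt c),\qquad \kappa_n(a)\to\frac{\theta\gamma\sqrt c}{a-\theta}.$$
Theorem 2.1 gives (1.2). For $1<x<\gamma$, Theorem 2.2 gives
$$\#\{k:\lambda_k>\theta(1+x\sqrt c)(1+\sqrt c/x)\}=n^{1-x/\gamma+o_p(1)} .$$
The same holds when $\theta=\theta(n)\to1$, with $\theta$ replaced by $1$ in the limits. For a pervasive factor, $\alpha=\sigma^2p$, the critical missing rate is therefore $1/(2\sigma^2\sqrt c\log n)$, which tends to zero.

**Example 2.** Let $\Sigma_0=I$ and $L=\sigma\mathbf 1_p$, and let $\theta_i=\theta\in(0,1)$ be fixed. With $\rho=\theta(1-\theta)\sigma^2$ we have $T=(\theta+\rho)I$, so $\widetilde\Sigma$ has exactly one spike. Yet (2.2) gives
$$\lambda_2-c_n\rho\,t_n\xrightarrow{d}\theta(1+c)+\rho+2c\rho\,\mathcal G .$$

## 3. Application

A standard estimator of the number of spikes counts the eigenvalues above the bulk edge. Zeng, Zeng and Zhu [22] prove its consistency for zero-filled data, using a representation that holds for diagonal $\Sigma$. Theorem 2.2 shows that, with strong delocalized factors, this rule can overestimate by a power of $n$. A true bounded spike of $\widetilde\Sigma_0$ may then be hidden among the spurious ones.

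The remedy is to estimate $\Xi$ and subtract it. Let $\hat N=\#\{k:\lambda_k>\log^2n\}$, and let $\hat Y_0$ be the best rank-$\hat N$ approximation of $Y$. Let $\hat P$ be the diagonal matrix of the row means of $B$. Define
$$Y^\sharp=\hat Y_0+Y-B\circ(\hat P^{-1}\hat Y_0),\qquad S^\sharp=n^{-1}Y^\sharp Y^{\sharp T}.$$
Up to a row scaling, this is the debiasing step of matrix completion [6], and it is related to the EM iteration of [11]. The next theorem shows that a single step, without sample splitting, is accurate enough to restore the bulk edge.

**Theorem 3.1.** Let Assumptions a and b hold, and let $\|\Sigma_0\|$ and $\max_i\|\ell_i\|$ be bounded. Suppose that $\min_i\theta_i\ge\delta$ and $\lambda_{\min}(L^TL)\ge n^\delta$ for some $\delta\in(0,1)$. Then $\hat N=N$ w.h.p., and
$$\|Y^\sharp-L^\sharp F-B\circ E\|=o_p(\sqrt n),\qquad L^\sharp=(2I-\hat P^{-1}P)PL.\tag{3.1}$$
If Assumption c also holds, then $\lambda_N(S^\sharp)\xrightarrow{p}\infty$ and $\lambda_{N+1}(S^\sharp)\xrightarrow{p}\lambda_H$. Here $\lambda_H$ is the upper edge of the Marchenko–Pastur law $F_{c,H}$.

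Estimate (3.1) allows $\Sigma_0$ to have bounded spikes. The correction removes $\Xi$ and retains the matrix $B\circ E$ that carries them.

## 4. Proof of theoretical results

### 4.1. Preliminaries

In Sections 4.1–4.5 we divide the data by $\sqrt{\omega_n}$. This divides $S_n$, $T$, $a_j$ and $\lambda_+$ by $\omega_n$, and leaves $K$, $g_j$, $\kappa_n$ and $\Lambda_n$ unchanged at corresponding arguments. In these units,
$$\|\Sigma_0\|+\max_i\|\ell_i\|\le C,\qquad \rho:=\max_i\rho_i\to0,\qquad {\rm tr}M=\frac1n\sum_i\rho_i\le\frac1{\log n}.\tag{4.1}$$

It suffices to argue along subsequences on which $\omega_n$ converges in $[1,\infty]$, with $H$ rescaled accordingly. If the limit is infinite, then $H=\delta_0$ and $\lambda_H=0$. In that case $\|T\|\to0$ and $\|B\circ E\|=o_p(\sqrt n)$, so parts (ii) and (iii) of Lemma 5.1 hold trivially. In all cases $\lambda_+\to\lambda_H$.

Fix a small $\epsilon>0$ with $1/\epsilon>\lambda_++4$, and put
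$$I_n=\{a>a_*:\lambda_++\epsilon\le\psi_n(a)\le1/\epsilon\}.$$
Constants may depend on $\epsilon$. We have $\psi_n'(a)=1-n^{-1}{\rm tr}\,T^2(aI-T)^{-2}\le1$ and $\psi_n(a)\ge a$. Together with convexity, these give
$$a_*+\epsilon\le a\le1/\epsilon,\qquad \epsilon^2\le\psi_n'(a)\le1\qquad(a\in I_n).\tag{4.2}$$

Let $\tau=(\log\log n)^2$ and $J=\{j:\|f_j\|^2>\tau\}$. W.h.p.,
$$\max_j\|f_j\|^2\le3\log n,\quad |J|\le ne^{-\tau/4},\quad \Big\|\frac1nFF^T-I\Big\|\le n^{-1/3},\quad \frac1n\sum_j\|f_j\|^4\le C.\tag{4.3}$$
All estimates on $W$ are made conditionally on an $F$ satisfying (4.3), and they are uniform in such $F$. Note that $n^{-1}\sum_{j\notin J}(f_jf_j^T-I)$ is negligible.

Since $\|K(a)\|\le1/((a-\|T\|)\log n)$, we also have $\bar a\le a_*+2$ and $\max_ja_j\le a_*+3$. The right endpoint of $I_n$ is at least $a_*+4$.

Given $F$, the $w_j$ are independent and centered, with covariance matrices
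$$\Omega_j=\widetilde\Sigma_0+D_j=T+\Delta_j,$$
where
$$D_j={\rm diag}\big(\nu_i(\ell_i^Tf_j)^2\big),\qquad \Delta_j={\rm diag}\big(\nu_i\,\ell_i^T(f_jf_j^T-I)\ell_i\big).$$
With $r_j=1+\|f_j\|^2$, (4.1) gives
$$\|\Delta_j\|\le\rho\,r_j,\qquad \|\Delta_j\|_1\le r_j\,n/\log n.\tag{4.4}$$

The entries of $\Xi$ are independent and centered, with $\mathbb E\Xi_{ij}^2\le\rho_i\|f_j\|^2$ and $\mathbb E\Xi_{ij}^4\le C\rho_i\|f_j\|^4$. Lemma 5.2 yields $\mathbb E\|\Xi\|\le C\sqrt n$ and
$$\mathbb E\|\Xi_{J^c}\|\le C\sqrt n\,\big(\rho^{1/2}+(\tau/\log n)^{1/2}+(\log n)^{-1/4}\big)=o(\sqrt n).$$
Put $S_1=n^{-1}W_{J^c}W_{J^c}^T$. By Lemma 5.1,
$$\|W\|=O_p(\sqrt n),\qquad \|S_1\|\le\lambda_++o_p(1).\tag{4.5}$$
The ESDs of $S_1$ and $S_n$ both converge in probability to $F_{c,H}$. Indeed, each underlying data matrix differs from $B\circ E$ by a matrix of norm $o_p(\sqrt n)$ plus a matrix of rank $o(n)$.

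### 4.2. The outliers of the noise matrix

Let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $n^{-1}WW^T$, extended by zeros.

**Proposition 4.1.** There is a non-random $\eta_n=o(1/\log n)$ such that, w.h.p., for all $a\in I_n$,
$$\#\{j:a_j>a+\eta_n\}\le\#\{k:\mu_k>\psi_n(a)\}\le\#\{j:a_j>a-\eta_n\}.\tag{4.6}$$
On this event $\mu_1\le1/\epsilon$. Moreover, $|\mu_k-\psi_n(a_{(k)})|\le\eta_n$ whenever one of these two numbers is at least $\lambda_++2\epsilon$.

*Proof.* We work on the event $\|S_1\|\le\lambda_++\epsilon/2$. For $a\in I_n$ write
$$\lambda=\psi_n(a),\qquad s=\lambda/a,\qquad G=(\lambda I-S_1)^{-1},\qquad R=(\lambda I-sT)^{-1}=s^{-1}(aI-T)^{-1}.$$
Both $G$ and $R$ have bounded norm, and $n^{-1}{\rm tr}\,TR=1-1/s$.

We prove each estimate on a grid of mesh $1/n$ in $I_n$ by a union bound. It then extends to all of $I_n$, because w.h.p. the normalized traces and quadratic forms involved have Lipschitz constants at most a power of $\log n$.

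*Step 1: a deterministic equivalent with error $o(1/\log n)$.* Let $A$ be one of the matrices
$$T,\qquad TRT,\qquad A_{rr'}=\log n\cdot{\rm diag}(\nu_i\ell_{ir}\ell_{ir'})\quad(1\le r,r'\le N).$$
Each satisfies $\|A\|\le C\log n$ and $\|A\|_1\le Cn$. Put $\delta_n=\rho/\log n+1/\log^2n$. We claim that w.h.p.
$$\sup_{a\in I_n}\big|n^{-1}{\rm tr}\,A(G-R)\big|\le C\delta_n.\tag{4.7}$$

For $j\notin J$, let $G_j=(\lambda I-S_1+n^{-1}w_jw_j^T)^{-1}$ and $s_j=1+n^{-1}w_j^TGw_j$. Since $\|w_j\|^2/n\le\|S_1\|$, we have $1\le s_j\le C$. The Sherman–Morrison formula gives
$$Gw_j=s_jG_jw_j,\qquad 1/s_j=1-n^{-1}w_j^TG_jw_j .$$

Apply Lemma 5.3 conditionally on the other columns, setting $G_j=0$ when $\|S_1-n^{-1}w_jw_j^T\|>\lambda_++\epsilon/2$. As $G-G_j$ has rank at most one and bounded norm, w.h.p. we have, for all $j\notin J$,
$$\frac1{s_j}=1-\frac1n{\rm tr}\,\Omega_jG+O(n^{-1/4}),\qquad \frac1nw_j^TG_jARw_j=\frac1n{\rm tr}\,\Omega_jGAR+O(n^{-1/4}).\tag{4.8}$$

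Define $\hat s$ by $1/\hat s=1-n^{-1}{\rm tr}\,TG$, and let $d_j=n^{-1}{\rm tr}\,\Delta_jG$. By (4.4), $|d_j|\le Cr_j/\log n$, which is $o(1)$ uniformly in $j\notin J$. Hence $1\le\hat s\le C$ and
$$s_j=\hat s+\hat s^2d_j+O(d_j^2+n^{-1/4}).$$
Both $d_j$ and $\Delta_j$ are linear in $f_jf_j^T-I$, so their averages over $j\notin J$ are negligible. Using (4.4) and $n^{-1}\sum_jr_j^2\le C$, we obtain
$$\frac1n\sum_{j\notin J}s_j=\hat s+O(\log^{-2}n),\qquad \Big\|\frac1n\sum_{j\notin J}s_j\Omega_j-\hat sT\Big\|\le C\delta_n.\tag{4.9}$$

The first average in (4.9) also equals $1-|J|/n+n^{-1}{\rm tr}\,S_1G$. By (4.5), the convergence of the ESD of $S_1$ and Lemma 5.1(ii), this is $s+o_p(1)$ uniformly on $I_n$. Thus $\hat s-s=o_p(1)$ uniformly.

Now use $G-R=R(S_1-sT)G$, followed by (4.8) and (4.9):
$$\begin{aligned}\frac1n{\rm tr}\,A(G-R)&=\frac1{n^2}\sum_{j\notin J}s_j\,w_j^TG_jARw_j-\frac sn{\rm tr}\,TGAR\\&=(\hat s-s)\,\frac1n{\rm tr}\,TGAR+O(\delta_n).\end{aligned}\tag{4.10}$$
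Taking $A=TRT$ shows that
$$n^{-1}{\rm tr}\,TGTR=n^{-1}{\rm tr}(TR)^2+o_p(1)=s^{-2}\big(1-\psi_n'(a)\big)+o_p(1).$$
For $A=T$, the left side of (4.10) equals $(\hat s-s)/(s\hat s)$. Therefore
$$(\hat s-s)\big[s^{-2}\psi_n'(a)+o_p(1)\big]=O(\delta_n).$$
By (4.2), $\hat s-s=O(\delta_n)$ w.h.p. Substituting this into (4.10) proves (4.7).

*Step 2: the exceptional observations.* Let $\Phi(a)=n^{-1}W_J^TGW_J$, and note that $W_J$ is independent of $G$. By (4.3), each $\Delta_j$ is a linear combination of the $A_{rr'}$ with bounded coefficients. Also $n^{-1}{\rm tr}\,\Delta_jR=g_j(a)/s$. Lemma 5.3 and (4.7) give, w.h.p. for all $j\in J$,
$$\Phi_{jj}(a)=1+s^{-1}\big(g_j(a)-1\big)+O(\delta_n).$$

For the off-diagonal part, apply Lemma 5.4 to $\epsilon G/2$, with $\kappa=C\log n$, $r=\sqrt n\log n$ and $t=ne^{-\tau/10}$. The exponent is $ne^{-\tau/5}/(C\log^3n)$, which is of larger order than $|J|+\log n$. In view of (4.5), the off-diagonal part of $\Phi$ has negligible norm w.h.p. Hence, w.h.p.,
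$$\sup_{a\in I_n}\Big\|\Phi(a)-I-s^{-1}{\rm diag}\big(g_j(a)-1\big)_{j\in J}\Big\|\le C\delta_n.\tag{4.11}$$

*Step 3: counting.* We have
$$\lambda I-n^{-1}WW^T=G^{-1/2}\big(I-n^{-1}G^{1/2}W_JW_J^TG^{1/2}\big)G^{-1/2}.$$
By Sylvester's law of inertia, $\#\{k:\mu_k>\lambda\}$ is the number of eigenvalues of $\Phi(a)$ that exceed $1$. For $j\notin J$ we have $g_j(a)\le C\tau/\log n\to0$. So (4.11) and Weyl's inequality give
$$\#\{j:g_j(a)>1+C\delta_n\}\le\#\{k:\mu_k>\lambda\}\le\#\{j:g_j(a)>1-C\delta_n\}.$$
Lemma 5.5(i) turns this into (4.6), with $\eta_n$ a constant multiple of $\delta_n$.

At the right endpoint of $I_n$ the upper bound in (4.6) is zero, so $\mu_1\le1/\epsilon$. If $\mu_k>\lambda_++\epsilon$, apply (4.6) at and just below $\psi_n^{-1}(\mu_k)$. This gives $|\psi_n^{-1}(\mu_k)-a_{(k)}|\le\eta_n$, and the stated bound follows from $0\le\psi_n'\le1$. Finally, if $\psi_n(a_{(k)})\ge\lambda_++2\epsilon$, then (4.6) at the left endpoint of $I_n$ gives $\mu_k>\lambda_++\epsilon$, which is the previous case. $\square$

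### 4.3. Proof of Theorems 2.1 and 2.2

Since $Y-W$ has rank at most $N$,
$$\lambda_{N+k}\le\mu_k,\qquad \mu_{N+k}\le\lambda_k\qquad(k\ge1).\tag{4.12}$$
The convergence of the ESD gives $\lambda_{N+k_n}\ge\lambda_+-\epsilon$ w.h.p. Combining these facts with Proposition 4.1, we have w.h.p., for all $k\le k_n$,
$$\psi_n(a_{(k+2N)})-3\epsilon\le\lambda_{N+k}\le\psi_n(a_{(k)})+2\epsilon.\tag{4.13}$$

It remains to locate the points $\psi_n(a_j)$. By Lemma 5.5(i), $\Lambda_n(a)=n\mathbb P(a_1>a)$ on $I_n$.

First let $\psi_n(a)=\psi_n(\bar a)+\epsilon$. Then $a\ge\bar a+\epsilon$, so $\kappa_n(a)\le\bar a/a\le1-\epsilon^2$ by (5.1). Lemma 5.5(ii) gives $\Lambda_n(a)\to0$. Hence w.h.p. no point exceeds $\psi_n(\bar a)+\epsilon$.

Next cut $[\lambda_++\epsilon,\psi_n(\bar a)]$ into consecutive cells of length $\epsilon$, discarding any remainder. There are boundedly many cells. For a cell $(\psi_n(a),\psi_n(a')]$, (5.1) gives
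$$2/\epsilon\ge\kappa_n(a)\ge(1+\epsilon^2)\kappa_n(a'),\qquad \kappa_n(a')\ge1 .$$
By Lemma 5.5(ii), $\Lambda_n(a)-\Lambda_n(a')\to\infty$. Thus the number of points in each cell tends to infinity in probability.

Consequently, w.h.p., $\psi_n(a_{(k)})-\psi_n(a_{(k+2N)})\le4\epsilon$ for all $k\le k_n$. Also $|\psi_n(a_{(k)})-\psi_n(\bar a)|\le2\epsilon$ w.h.p. for each fixed $k$. Since $\epsilon$ is arbitrary, (4.13) proves Theorem 2.1.

For Theorem 2.2, either hypothesis on $\Lambda_n(a)$ or $\kappa_n(a)$ forces $a\le a_*+3$ for large $n$. So $a\in I_n$ for a suitable $\epsilon$. By (4.6) and (4.12), up to an error of at most $N$, the count lies between two binomial variables with means $\Lambda_n(a\pm\eta_n)$. By Lemma 5.5(iii), both means are $(1+o(1))\Lambda_n(a)$. Chebyshev's inequality proves the first assertion, and Lemma 5.5(ii) proves the second. $\square$

### 4.4. Proof of Theorem 2.3

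Choose $\epsilon$ so that $\psi_n(\bar a)\ge\lambda_++5\epsilon$. On $I_n$, the function $\Lambda_n(a)=n\mathbb P(a_1>a)$ is continuous. It tends to $\infty$ at the left endpoint and to $0$ at the right endpoint. The probability integral transform and the Poisson limit for uniform order statistics give
$$(\Lambda_n(a_{(k)}))_{k\le m}\xrightarrow{d}(\Gamma_k)_{k\le m}.\tag{4.14}$$
The $\Gamma_k$ are distinct. By Lemma 5.5(iii), a gap of size $o(1/\log n)$ therefore has vanishing probability, that is,
$$(a_{(k)}-a_{(k+1)})^{-1}=O_p(\log n).\tag{4.15}$$

We now pass from $W$ to $Y$. Let
$$U=PL(L^TP^2L)^{-1/2},\qquad V=F^T(FF^T)^{-1/2}.$$
These are orthonormal bases of the column and row spaces of $PLF$. Let $(\beta,\phi)$ be the singular pair of $W$ belonging to $\mu=\mu_k$, with $k$ fixed. W.h.p. $\mu\in\psi_n(I_n)$. From $W^T\beta=\sqrt{n\mu}\,\phi$ and $(\mu I-S_1)\beta=n^{-1}W_JW_J^T\beta$ we get
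$$\beta=\sqrt{\mu/n}\;GW_J\phi_J,\qquad \Phi\phi_J=\phi_J,\tag{4.16}$$
where $G$ and $\Phi$ are evaluated at $\psi_n^{-1}(\mu)$.

Let $u$ be a vector of bounded norm that is a function of $F$ and $W_{J^c}$. By Lemma 5.3(i) and the grid argument, w.h.p. $|u^TGw_j|\le\log^2n$ for all $j\in J$ and $a\in I_n$. Then (4.16) gives
$$|u^T\beta|\le C\log^2n\,\sqrt{|J|/n},\tag{4.17}$$
which is negligible. This applies to the columns of $U$.

For a column $v$ of $V$,
$$v^T\phi=v_J^T\phi_J+\mu^{-1/2}\big(n^{-1/2}W_{J^c}v_{J^c}\big)^T\beta .$$
The first term is negligible because $\|v_J\|^2\le C|J|\log n/n$. The second is negligible by (4.17).

By Assumption e, $\sigma_N(PLF)\ge3\|W\|$ w.h.p. Lemma 5.6 now shows that $\lambda_{N+k}-\mu_k$ is negligible w.h.p. With Proposition 4.1, this proves the first assertion. The Poisson limit follows from (4.2), (4.14) and Lemma 5.5(iii).

For $N=1$ we have $\Lambda_n(a)=n\mathbb P(\chi_1^2>1+1/K(a))$, and $n\mathbb P(\chi_1^2>t_n+2x)\to e^{-x}$. With $\hat a=\psi_n^{-1}(\lambda_2)$, it follows that
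$$\tfrac12\big(1/K(\hat a)-1/K(a^\circ)\big)\xrightarrow{d}-\log\Gamma_1\overset d=\mathcal G .$$
Theorem 2.1 gives $\hat a=\bar a+o_p(1)$. Since $\kappa_n(\bar a)=1$ and $t_n\sim2\log n$, (5.1) shows that $a^\circ$ exists and equals $\bar a+o(1)$. The functions $K$, $|K'|$ and $\psi_n'$ have bounded logarithmic derivatives on $I_n$. The mean value theorem gives (2.2). $\square$

### 4.5. Proof of Theorem 2.4

Apply Lemma 5.6 with $m=k+1$. After division by $\sqrt n$, the perturbation there is negligible, while the inverse singular value gaps are $O_p(\log n)$ by (4.15) and Proposition 4.1. By Wedin's theorem [19], $(\beta_{N+k},\phi_{N+k})$ differs from $\pm(\beta,\phi)$ by $o_p(1)$ in norm. It therefore suffices to treat $(\beta,\phi)$. The last assertion of the theorem is then (4.17).

Let $\hat a=\psi_n^{-1}(\mu)=a_j+o(1/\log n)$. By (4.15) and Lemma 5.5(i),
$$\max_{i\in J,\,i\ne j}|g_i(\hat a)-1|^{-1}=O_p(\log n).$$
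Combining this with (4.11) and $\Phi\phi_J=\phi_J$, we see that the coordinates of $\phi_J$ other than $\phi(j)$ have total norm $o_p(1)$. Hence, in norm,
$$\beta=\phi(j)\sqrt{\mu/n}\;Gw_j+o_p(1).\tag{4.18}$$

Consider, as functions of $\lambda\in\psi_n(I_n)$,
$$n^{-1}w_j^TGw_j\qquad\text{and}\qquad 1+\frac{\psi_n^{-1}(\lambda)}{\lambda}\big(g_j(\psi_n^{-1}(\lambda))-1\big).$$
They are uniformly $o(1)$-close by (4.11), and both have bounded second derivatives. So their first derivatives are also uniformly $o(1)$-close. At $a=a_j$ we have $g_j(a)=1$, and therefore
$$\frac1nw_j^TG^2w_j=\frac{a\,|g_j'(a)|}{\psi_n(a)\psi_n'(a)}+o_p(1).$$
Here $|g_j'(a)|$ lies between two positive constants, by (4.3), (5.2) and Lemma 5.5(i). Taking norms in (4.18) gives the formula for $\phi(j)^2$.

Each $D_i$ is also a bounded linear combination of the $A_{rr'}$. Lemma 5.3 and (4.7) hold simultaneously for all indices in $J$ and all points of $I_n$, so
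$$\frac1n\xi_j^TGw_j=\frac{f_j^TK(a)f_j}{s}+o_p(1)=\frac a{\psi_n(a)}+o_p(1),\qquad \frac1n\|\xi_j\|^2=f_j^TMf_j+o_p(1).$$
Moreover $\epsilon\le f_j^TMf_j\le3$, because $f_j^TK(a)f_j\ge1$ and $K(a)\preceq M/\epsilon$. Taking the inner product of (4.18) with $\xi_j/\|\xi_j\|$ gives the second formula. The lower bounds on the leading terms follow from these estimates and (4.2). $\square$

### 4.6. Proof of Theorem 3.1

We return to the original units and condition on (4.3). Put $Y_0=PLF$. Lemmas 5.1(i) and 5.2 give
$$\|\Xi\|+\|W\|=O_p(\sqrt{n\log n}),\qquad \|B-\Theta\|=O_p(\sqrt n).$$
Also $\sigma_N(Y_0)\ge C^{-1}n^{(1+\delta)/2}$. Weyl's inequality gives $\hat N=N$ w.h.p., and Hoeffding's inequality gives $\|\hat P-P\|=O_p(\sqrt{\log n/n})$.

Let $\Pi_U=UU^T$ and $\Pi_V=VV^T$, with $U,V$ as in Section 4.4. Let $\hat\Pi_U$ and $\hat\Pi_V$ be the corresponding projections for $\hat Y_0$. By [19], they differ from $\Pi_U$ and $\Pi_V$ by $O(\zeta)$, where $\zeta=\|W\|/\sigma_N(Y_0)$.

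The residual $Z=Y-\hat Y_0$ satisfies $\|Z\|\le\|W\|$, $\hat\Pi_UZ=0$ and $Z\hat\Pi_V=0$. So $\Delta=\hat Y_0-Y_0=W-Z$ satisfies
$$\Pi_U\Delta=\Pi_UW+O(\zeta\|W\|),\qquad \Delta\Pi_V=W\Pi_V+O(\zeta\|W\|).$$
Since $\hat Y_0=\hat\Pi_UY$, we also have
$$(I-\Pi_U)\Delta(I-\Pi_V)=(I-\Pi_U)\hat\Pi_UW(I-\Pi_V)=O(\zeta\|W\|).$$
Therefore
$$\Delta=U(U^TW)+(WV)V^T-U(U^TWV)V^T+\Delta',\tag{4.19}$$
where $\Delta'$ has rank at most $5N$ and norm $O(\zeta\|W\|)=o_p(\sqrt n)$. Bounding by the Frobenius norm gives $\|(B-\Theta)\circ\Delta'\|=o_p(\sqrt n)$.

The entries of $U$ and $V$ are $O(n^{-\delta/2})$. By Lemma 5.3(i) and the independence of the columns, the entries of $U^TW$, $WV$ and $U^TWV$ are uniformly $O_p(\log n)$. The first three terms of (4.19) are thus sums of boundedly many matrices $xy^T$ with $\|x\|_\infty\|y\|_\infty=o_p(1)$. Since
$$(B-\Theta)\circ xy^T={\rm diag}(x)(B-\Theta){\rm diag}(y),$$
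we conclude that $\|(B-\Theta)\circ\Delta\|=o_p(\sqrt n)$.

Finally, (2.1) and $(B-\Theta)\circ Y_0=P\Xi$ give the identity
$$Y^\sharp-L^\sharp F-B\circ E=(I-\hat P^{-1}P)(\Xi+\Delta)-\hat P^{-1}\big[(B-\Theta)\circ\Delta\big].$$
The right side has norm $o_p(\sqrt n)$, which proves (3.1). The remaining assertions follow from Weyl's inequalities and Lemma 5.1(iii), because $L^\sharp F$ has rank $N$ w.h.p. and $\sigma_N(L^\sharp F)/\sqrt n\xrightarrow{p}\infty$. $\square$

## 5. Some lemmas

The first two lemmas collect known facts. Let $S_0=n^{-1}(B\circ E)(B\circ E)^T$ and $\psi(a)=a[1+c\int t(a-t)^{-1}H(dt)]$.

**Lemma 5.1.** Let Assumptions a and b hold, and let $\|\Sigma_0\|$ be bounded. In (ii) and (iii), let Assumption c hold as well.

(i) $\|S_0\|=O_p(1)$. For non-random symmetric $A$ with $\|A\|\le1$ and any $q>2$,
$$\mathbb E\big|(b_1\circ e_1)^TA(b_1\circ e_1)-{\rm tr}\,\widetilde\Sigma_0A\big|^q\le C_qn^{q/2}.$$

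(ii) $\lambda_H=\inf_{a>h}\psi(a)$. If $a>h$ and $\psi'(a)>0$, then
$$1+c\int\frac{x}{\psi(a)-x}\,F_{c,H}(dx)=\frac{\psi(a)}a .$$

(iii) In probability, the ESD of $S_0$ tends to $F_{c,H}$ and $\|S_0\|\to\lambda_H$. If $\|T-\widetilde\Sigma_0\|\to0$, then $\lambda_+\to\lambda_H$.

*Proof.* Part (i) is Lemmas 2.2 and 2.3 of [14]. Part (ii) is the description of the support in [18], written in the variable $a$ as in [3].

If $\|T-\widetilde\Sigma_0\|\to0$, then $\psi_n\to\psi$ locally uniformly on $(h,\infty)$. Hence $\limsup\lambda_+\le\lambda_H$, and $a_*$ is bounded. Since $\psi_n'\le1$, for each $t>0$ we have
$$\lambda_+\ge\psi_n(a_*+t)-t\ge\lambda_H-t-o(1).$$
So $\lambda_+\to\lambda_H$.

The same argument shows that the upper edge of $F_{c_n,H_n}$ tends to $\lambda_H$, where $H_n$ is the ESD of $\widetilde\Sigma_0$. Theorem 2.1 of [14] gives the convergence of the ESD of $S_0$. Theorem 2.2 of [14] states that, w.h.p., $S_0$ has no eigenvalue in a compact interval of $(0,\infty)$ that lies outside the supports of $F_{c,H}$ and of $F_{c_n,H_n}$ for large $n$. Together with (i), this gives $\|S_0\|\to\lambda_H$. $\square$

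**Lemma 5.2** (Latała [13]). If $X$ has independent centered entries, then
$$\mathbb E\|X\|\le C\Big[\max_i\Big(\sum_j\mathbb EX_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EX_{ij}^2\Big)^{1/2}+\Big(\sum_{i,j}\mathbb EX_{ij}^4\Big)^{1/4}\Big].$$

**Lemma 5.3.** Let Assumptions a and b hold, and let $\|\Sigma_0\|$ and $\max_i\|\ell_i\|$ be bounded. Condition on $f_j$ with $\|f_j\|^2\le3\log n$.

(i) $\mathbb Ee^{u^Tw_j}\le e^{C\|u\|^2\log n}$ for every $u\in\mathbb R^p$.

(ii) Let $A$ be non-random with $\|A\|\le1$. For large $n$, with probability at least $1-n^{-10}$, each of
$$w_j^TAw_j-{\rm tr}\,\Omega_jA,\qquad \xi_j^TAw_j-{\rm tr}\,D_jA,\qquad \xi_j^TA\xi_j-{\rm tr}\,D_jA$$
is at most $n^{2/3}$ in absolute value.

*Proof.* The coordinates of $\xi_j$ are independent, centered and bounded by $C\sqrt{\log n}$. Given $b_j$, the variable $u^T(b_j\circ e_j)$ is a linear form in $z_j$ whose coefficient vector has norm at most $C\|u\|$. Integrating over $z_j$ and then applying Hoeffding's lemma to $u^T\xi_j$ proves (i).

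For (ii), expand $w_j=\xi_j+b_j\circ e_j$. The Hanson–Wright inequality [17] controls $\xi_j^TA\xi_j$. Given $b_j$, each cross term is a linear form in $z_j$ with coefficient norm at most $C\sqrt{n\log n}$. The remaining term is controlled by Lemma 5.1(i), applied to the symmetric part of $A$, and Markov's inequality with large $q$. $\square$

**Lemma 5.4.** Let $X$ have independent columns $x_1,\dots,x_m$ with $\mathbb Ee^{u^Tx_j}\le e^{\kappa\|u\|^2}$ for all $u$. Let $A$ be non-random and symmetric with $\|A\|\le1$, and let $Q$ be the off-diagonal part of $X^TAX$. Then
$$\mathbb P(\|Q\|>t,\ \|X\|\le r)\le2\cdot9^m\exp\big(-t^2/(64\kappa r^2)\big).$$

*Proof.* For a unit vector $v$,
$$v^TQv=2\sum_kv_k\,x_k^TAh_k,\qquad h_k=\sum_{j<k}v_jx_j .$$
On $\{\|X\|\le r\}$ we may replace $h_k$ by $h_k\mathbf 1\{\|h_k\|\le r\}$. By successive conditioning, the modified sum has moment generating function at most $y\mapsto e^{4\kappa r^2y^2}$. It therefore exceeds $t/2$ in absolute value with probability at most $2\exp(-t^2/(64\kappa r^2))$. A $1/4$-net of the sphere with at most $9^m$ points completes the proof. $\square$

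**Lemma 5.5.** For all $a'\ge a>\|T\|$,
$$\frac{a-\|T\|}{a'-\|T\|}K(a)\preceq K(a')\preceq\frac a{a'}K(a),\tag{5.1}$$
$$\frac{K(a)}a\preceq-K'(a)\preceq\frac{K(a)}{a-\|T\|}.\tag{5.2}$$
Under (4.1), the following hold for large $n$ and arguments at least $a_*+\epsilon/2$.

(i) If $g_j(a)\ge1/2$, then $g_j'(a)\le-1/(4a)$. In particular, $a_j>a$ if and only if $g_j(a)>1$.

(ii) If $\kappa_n(a)$ is bounded away from zero, then $\Lambda_n(a)=n^{1-1/\kappa_n(a)+o(1)}$. If $\limsup\kappa_n(a)<1$, then $\Lambda_n(a)\to0$.

(iii) If $\eta=o(1/\log n)$, then $\Lambda_n(a')\le(1+o(1))\Lambda_n(a)+o(1)$ uniformly over $|a-a'|\le\eta$.

*Proof.* Inequalities (5.1) and (5.2) follow from the corresponding scalar inequalities for $(a-t)^{-1}$ with $0\le t\le\|T\|$.

By (4.1), ${\rm tr}K(a)\le1/((a-\|T\|)\log n)$. So (5.2) gives
$$g_j'(a)\le-\frac{f_j^TK(a)f_j}{a}+\frac C{a\log n},$$
which proves (i).

The form $f_1^TKf_1$ lies between $\|K\|$ times a $\chi_1^2$ variable and $\|K\|$ times a $\chi_N^2$ variable. Both chi-squared tails are $e^{-(1+o(1))x/2}$, and ${\rm tr}K\to0$. This proves (ii).

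For (iii), (5.1) gives a number $t=1+O(\eta)$ such that
$$f^TK(a')f>1+{\rm tr}K(a')\quad\Longrightarrow\quad(tf)^TK(a)(tf)>1+{\rm tr}K(a).$$
The densities of $tf_1$ and $f_1$ have ratio $1+o(1)$ on the ball of squared radius $4\log n$. Since $n\mathbb P(\|f_1\|^2>3\log n)\to0$, the claim follows. $\square$

**Lemma 5.6.** Let $Y_0$ have rank $N$, with orthonormal bases $U$ and $V$ of its column and row spaces, and suppose $\sigma_N(Y_0)\ge3\|W\|>0$. Let the columns of $Q_1$ and $Q_2$ be the first $m$ left and right singular vectors of $W$. Suppose that $\|U^TQ_1\|$ and $\|V^TQ_2\|$ are at most $\eta\le1/2$.

Then there is a matrix $Y'$ with $\|Y'-Y_0-W\|\le C\eta\|W\|$ and $\sigma_{N+k}(Y')=\sigma_k(W)$ for $k\le m$. The corresponding singular vectors of $Y'$ can be chosen within $C\eta$ of those of $W$.

*Proof.* The principal angles between the ranges of $Q_1$ and $(I-UU^T)Q_1$ have sines at most $\eta$. Rotating through these angles gives an orthogonal matrix $O_1$ with $\|O_1-I\|\le C\eta$ and $U^TO_1Q_1=0$. Construct $O_2$ from $V$ and $Q_2$ in the same way, and put $Y'=Y_0+O_1WO_2^T$.

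Since $Y_0O_2Q_2=0$ and $Y_0^TO_1Q_1=0$, the $m$ rotated singular pairs of $W$ are singular pairs of $Y'$ with the same singular values. As $\sigma_N(Y')\ge2\|W\|>\sigma_1(W)$, it follows that $\sigma_{N+k}(Y')\ge\sigma_k(W)$ for $k\le m$. The reverse inequality holds because $Y_0$ has rank $N$. $\square$
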